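# On the Complexity of Decentralized Decision Making: From Information Structures to Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision-Estimation Coefficient governs sample complexity when one algorithm sees all feedback and controls every agent. We ask what replaces it when each agent sees only its own signals and chooses only its own actions. Our framework covers normal-form games, Markov games and partial monitoring, with an arbitrary learning goal. We prove two results.

- We define a *decentralized Decision-Estimation Coefficient*, a one-round quantity built from the agents' uncertainty about the model and about each other. It upper bounds the minimax risk of every instance. When private signals are independent given what is publicly observed, it also gives a lower bound, and it characterizes the sample complexity up to polynomial factors.
- Without that independence, no computable characterization exists. Learnability is undecidable for two agents in a stateless environment with a bounded number of models, actions and signals. This holds even when a centralized learner needs only two rounds.

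## 1 Introduction

Agents that learn together seldom have a common controller. Each acts on its own observations, and can influence the others only through the environment. A statistical theory of multi-agent learning should say which goals such agents can reach, and how many samples they need.

For a centralized learner, such a theory exists. Foster et al. (2021) and Foster, Golowich and Han (2023) bound single-agent minimax risk from both sides by the Decision-Estimation Coefficient (DEC), and Chen et al. (2024) sharpen the lower bounds. Foster, Foster, Golowich and Rakhlin (2023), henceforth FFGR, extend the theory to equilibrium computation and hidden rewards. They leave the decentralized problem open.

Decentralized results have so far addressed particular goals. Examples are Nash equilibria of normal-form games (Foster and Young, 2006; Germano and Lugosi, 2007) and coarse correlated equilibria of Markov games (Jin et al., 2021). To our knowledge, no general complexity measure was known to be both necessary and sufficient.

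**Contributions.**

- **Complexity of decentralized decision making.** We give such a measure. It applies to any number of agents and any goal, and it accounts for all communication that agents can carry out through their actions.
- **Undecidability for correlated signals.** Our lower bound assumes conditional independence of private signals. We show that no other computable measure can do without an assumption of this kind. The gap between centralized and decentralized sample complexity exceeds every computable function of the instance.

### 1.1 Decentralized interactive decision making

Each agent $k\in[K]$ has a finite action set $A_k$, a finite signal set $O_k$, and a set $\Pi_k$ of final decisions. A *model* $M$ maps each joint action $a$ to a distribution $M(a)$ on $O_1\times\dots\times O_K$, with marginals $M_k(a)$. It also has a loss $L^M:\prod_k\Pi_k\to[0,1]$. The agents know a finite class $\mathcal M$ containing the true model $M^\star$. Together these objects form an *instance*.

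In each round $t=1,\dots,T$:

1. Agent $k$ chooses $a_k^t$ using its own past signals and a random seed shared before play.
2. A fresh signal profile $o^t\sim M^\star(a^t)$ is drawn, and agent $k$ sees only $o_k^t$.

Each agent then outputs $\hat\pi_k\in\Pi_k$, again using only its signals and the seed. The minimax risk and the sample complexity are

$$\mathfrak M(T)=\inf_{\text{protocols}}\ \max_{M^\star\in\mathcal M}\mathbb E\big[L^{M^\star}(\hat\pi)\big],\qquad T^\star(\varepsilon)=\inf\{T\ge1:\mathfrak M(T)\le\varepsilon\}.$$

The loss may measure distance from equilibrium, lost welfare, or a hidden reward as in partial monitoring. For $K=1$ this is the hidden-reward setting of FFGR.

**Definition 1.1.** Signals are *independent* if every $M(a)$ is a product distribution. They are *conditionally independent* if $o_k=(z,o_k')$, where all agents see the same $z$ and $o_1',\dots,o_K'$ are independent given $z$.

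Normal-form games with bandit feedback and independent reward noise have independent signals. Episodic Markov games with independent reward noise have conditionally independent signals. There, an action is a deterministic Markov policy, $z$ is the state trajectory, and $o_k'$ lists agent $k$'s rewards.

### 1.2 Overview of results

**The decentralized Decision-Estimation Coefficient.** A single learner's uncertainty is a distribution over models. Several agents are also uncertain about what the others know. We describe this in the manner of Aumann (1976).

An *information structure* $\mathsf S$ consists of a finite set of *worlds* $\omega$ with a distribution $\nu$, a model $M^\omega\in\mathcal M$ for each world, and a *type* $\tau_k(\omega)$ for each agent. An *action rule* $\alpha$ assigns an action to each type of each agent, and so gives a joint action $\alpha(\omega)$. A *decision rule* $\pi$ assigns final decisions in the same way.

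Let $\nu_k(\omega,\omega')=\nu(\omega)\,\nu(\omega'\mid\tau_k(\omega))$. This is the law of two worlds that agent $k$ cannot tell apart. Define

$$\mathrm{risk}(\mathsf S)=\inf_\pi\ \mathbb E_{\nu}\,L^{M^\omega}(\pi(\omega)),$$

$$\mathrm{info}(\mathsf S)=\max_\alpha\sum_{k=1}^K\mathbb E_{\nu_k}\,D_{\mathsf H}^2\Big(M_k^\omega(\alpha(\omega)),\,M_k^{\omega'}(\alpha(\omega'))\Big),$$

where $D_{\mathsf H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. The *decentralized DEC* at scale $\eta$ is

$$\mathsf{ddec}_\eta=\sup\{\mathrm{risk}(\mathsf S):\ \mathrm{info}(\mathsf S)\le\eta^2\}.$$

It is the largest risk at which the agents can be stuck, in the sense that no joint experiment teaches any of them much. The other agents may act differently in $\omega$ and $\omega'$, so signaling counts as an experiment.

**Theorem 1.1 (Informal version of Theorems 2.1 and 2.2).** *Every instance satisfies $\mathfrak M(T)\le\mathsf{ddec}_{\bar\eta}+1/T$ with $\bar\eta^2=\widetilde O(K^4\log^3|\mathcal M|/T)$. With independent signals, $\mathfrak M(T)\ge\frac16\mathsf{ddec}_\eta$ whenever $\mathsf{ddec}_\eta\ge\widetilde\Omega(\eta^2T)$. A polynomially weaker lower bound holds with conditionally independent signals.*

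These bounds have the same form as the centralized bounds of FFGR, with larger powers of $K$ and $\log|\mathcal M|$.

**Theorem 1.2 (Informal version of Theorem 3.1).** *For two agents with correlated signals, it is undecidable whether the minimax risk tends to zero or stays above an absolute constant.*

FFGR show that measures built from pairwise divergences must lose a polynomial factor. Theorem 1.2 applies to every computable measure, and rules out even a test for finite sample complexity.

### 1.3 Organization

Section 2 presents the bounds on minimax risk, and Section 3 presents the undecidability result. The appendix contains the tools we use and the proofs of the theorems. Throughout, $C$ and $c$ denote positive absolute constants.

## 2 Upper and lower bounds on minimax rates

### 2.1 Main results

**Theorem 2.1 (Minimax upper bound).** *For every instance, $T\ge1$ and $\delta\in(0,1)$,*

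$$\mathfrak M(T)\le\mathsf{ddec}_{\bar\eta}+\delta,\qquad\text{where}\quad\bar\eta^2=\frac{C\,K^4\log^3(2KT|\mathcal M|/\delta)\,\log^3(2KT)}{T}.$$

**Theorem 2.2 (Minimax lower bound).** *Let $T\ge1$ and $\eta\ge0$.*

1. *With independent signals, $\mathfrak M(T)\ge\frac13\mathsf{ddec}_\eta-C\,T\log(2T)\,\eta^2$.*
2. *With conditionally independent signals, $\mathfrak M(T)\ge\mathsf{ddec}_\eta-4\sqrt K\,T\eta$.*

Neither bound depends on the sizes of the action, signal or decision sets. Let $\mathsf D(\varepsilon)=\inf\{\eta^{-2}:\mathsf{ddec}_\eta\le\varepsilon\}$. Rearranging the theorems gives the following.

**Corollary 2.3.** *With conditionally independent signals,*

$$\frac{\varepsilon}{4\sqrt K}\sqrt{\mathsf D(2\varepsilon)}\ \le\ T^\star(\varepsilon)\ \le\ \widetilde O\Big(K^4\log^3(2|\mathcal M|/\varepsilon)\,\big(1+\mathsf D(\varepsilon/2)\big)\Big).$$

*With independent signals, also $T^\star(\varepsilon)\ge\widetilde\Omega(\varepsilon\,\mathsf D(4\varepsilon))$.*

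Thus a family of such instances can be learned in $\mathrm{poly}(K,\log|\mathcal M|,1/\varepsilon)$ rounds if and only if $\mathsf D(\varepsilon)$ is bounded by such a polynomial. Gaps in $\log|\mathcal M|$ and $1/\varepsilon$ are already present for $K=1$, as FFGR explain. We have not optimized the exponents, and the protocol is not computationally efficient.

**Proof ideas.** The natural protocol keeps running informative experiments until none remain. This can fail to terminate, because each agent's sampling noise becomes something new for the others to learn.

We therefore keep only one bit from each experiment. The bit is designed so that it halves the agent's uncertainty far more often than it depends on noise. The total uncertainty then remains of order $\log|\mathcal M|$. The bit uses a random threshold, an idea from replicable learning (Impagliazzo et al., 2022). Its geometric weights resemble those in randomized metric decompositions (Bartal, 1996).

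For the lower bound, the agents simulate the signals of all possible types in advance. This keeps their strategies independent of the true world, even when they try to communicate.

For finite decision sets, the limiting risk can be computed exactly.

**Proposition 2.4.** *Suppose signals are conditionally independent, the sets $\Pi_k$ are finite, and all probabilities and losses are rational. Then $\lim_T\mathfrak M(T)$ is a rational number that can be computed from the instance.*

### 2.2 Examples

**Example 2.1 (Nash equilibria).** Let signals include each agent's reward in $[0,1]$, let $\Pi_k=\Delta(A_k)$, and let the loss be the largest gain from a unilateral deviation. Given a structure with $\mathrm{info}\le\eta^2$, take $\pi$ to be a Bayes–Nash equilibrium of it.

Let $u^\omega(a)$ be agent $k$'s payoff for playing $a$ against $\pi_{-k}(\omega)$, and let $\bar u=\mathbb E[u\mid\tau_k]$. Mixed rules are averages of action rules, so $\mathbb E(u(a)-\bar u(a))^2\le\eta^2$ for each $a$. Since $\pi_k$ maximizes $\bar u$, the expected gain from deviating is at most $\mathbb E\max_a(u(a)-\bar u(a))\le\eta\sqrt{|A_k|}$. Hence $\mathsf{ddec}_\eta\le\eta\sum_k\sqrt{|A_k|}$.

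**Example 2.2 (Agreement).** Two agents see independent $\mathrm{Ber}(\theta)$ signals, where $\theta$ is one of $n+1$ equally spaced points spanning $[1/4,3/4]$. They must output the same number, within $1/10$ of $\theta$. The centralized risk is $e^{-\Omega(T)}$.

Take $\nu$ uniform. Let the first agent's types pair the points as $\{1,2\},\{3,4\},\dots$, and the second agent's as $\{1\},\{2,3\},\dots$, as in the electronic mail game (Rubinstein, 1989). A rule that agrees in every world is constant, so $\mathrm{risk}\ge1/(n+1)$. Also $\mathrm{info}=O(n^{-2})$. For $n=\lceil CT\log(2T)\rceil$, Theorem 2.2 gives $\mathfrak M(T)=\widetilde\Omega(1/T)$.

## 3 Correlated signals: Impossibility of a characterization

**Theorem 3.1.** *There are absolute constants $N_0,c>0$ and a computable sequence of two-agent instances, with rational probabilities and losses in $\{0,1\}$, such that:*

1. *Each instance has at most $N_0$ models, actions, signals and decisions.*
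2. *In each instance, a centralized learner achieves risk zero after two rounds.*
3. *In each instance, either $\mathfrak M(T)\to0$, or $\mathfrak M(T)\ge c$ for all $T$.*
4. *No algorithm decides which alternative holds.*

**Corollary 3.2.** *No computable function from instances to $\mathbb N\cup\{\infty\}$ is finite exactly when $T^\star(c/2)$ is finite. No computable function from instances to $\mathbb N$ bounds $T^\star(c/2)$ whenever the latter is finite.*

*Proof.* The first claim follows from items 3 and 4. For fixed $T$, the quantity $\mathfrak M(T)$ is the value of a finite zero-sum game with rational payoffs. Evaluating it at a computable bound would therefore decide the alternative. ∎

The result persists when all agents observe their rewards.

**Corollary 3.3.** *Theorem 3.1 also holds for four agents who observe their own rewards and seek a pure Nash equilibrium, which exists in every model.*

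*Proof.* In our construction final decisions are actions, and every model has a decision of loss zero. Give agents 1 and 2 reward zero. Add agents 3 and 4, who have binary actions and do not affect the first two agents' signals. They receive zero when $L^M(a_1,a_2)=0$. Otherwise they play matching pennies with rewards in $\{0,1\}$. At every pure profile the total gain from deviating equals $L^M(a_1,a_2)$, so the minimax risk is unchanged. ∎

**Comparison with earlier work.** Undecidability is known for infinite-horizon planning under partial observation (Madani, Hanks and Condon, 2003) and for decentralized observation of finite-state systems (Yin, 2026). Those environments have a state that persists over time. Ours has none, and its centralized version is trivial. In the other direction, two parties who passively sample a known source face a decidable approximation problem (Ghazi, Kamath and Sudan, 2016; De, Mossel and Neeman, 2018).

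**Proof ideas.** The agents are made to store a hidden state for the environment. Their signals are two shares of the state of a probabilistic automaton. When they play these shares back, the environment advances the automaton and deals fresh shares.

The difficulty is that the agents may forge shares, or combine shares from arbitrarily many rounds. We add *test models*, which neither agent can distinguish from the automaton model. We show that a protocol that passes the tests must copy shares along one fixed chain of rounds. The error in this statement does not grow with the length of the chain.

The sharing scheme resembles inner-product non-malleable codes (Dziembowski, Kazana and Obremski, 2013). The analysis builds on the monotonicity of maximal correlation (Witsenhausen, 1975; Beigi and Gohari, 2015), and on a rigidity argument in the style of Friedgut, Kalai and Naor (2002).

## A Technical tools

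We use that $D_{\mathsf{TV}}\le D_{\mathsf H}$, and that $D_{\mathsf H}^2$ is convex and is subadditive over product distributions.

**Lemma A.1 (Foster et al., 2021, Lemmas A.11 and A.13).** *Let $P,P'$ be laws of a sequence $(X_0,\dots,X_T)$. For every function $h$ with values in $[0,1]$, we have $\mathbb E_Ph\le3\mathbb E_{P'}h+4D_{\mathsf H}^2(P,P')$. Moreover,*

$$D_{\mathsf H}^2(P,P')\le C\log(2T)\ \mathbb E_P\sum_{t}D_{\mathsf H}^2\big(P(X_t\mid X_{<t}),\,P'(X_t\mid X_{<t})\big).$$

**Lemma A.2 (Correlated sampling; Holenstein, 2007).** *There are jointly distributed random variables $z(P)$, indexed by the distributions $P$ on a finite set, with $z(P)\sim P$ and $\Pr[z(P)\ne z(P')]\le2D_{\mathsf{TV}}(P,P')$.*

**Lemma A.3 (Blondel and Canterini, 2003).** *There is an absolute constant $n_0$ for which the following problem is undecidable. Given a probabilistic automaton with $n_0$ states, two letters and rational probabilities, and a rational $\kappa\in[0,1]$, is some nonempty word accepted with probability greater than $\kappa$?*

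**Lemma A.4.** *Let $(Q^\omega)$ be a family of at most $W$ distributions on a finite set. Suppose a measure on pairs $(\omega,\omega')$ gives mass $q>0$ to the pairs with $D_{\mathsf H}(Q^\omega,Q^{\omega'})\ge\Delta$. Then there is a real function $g$ such that:*

1. *$|g(\omega)-g(\omega')|\le\lambda\,D_{\mathsf H}(Q^\omega,Q^{\omega'})$ for all pairs, where $\lambda=2\sqrt{\ln(2W)}$.*
2. *The pairs with $|g(\omega)-g(\omega')|\ge\Delta/2$ have mass at least $q/5$.*

*Proof.* Take $g(\omega)=\langle\xi,\sqrt{Q^\omega}\rangle$ for a standard Gaussian vector $\xi$. Item 1 fails with probability at most $W^2e^{-\lambda^2/2}=1/4$. Each pair at distance at least $\Delta$ is separated by $\Delta/2$ with probability at least $0.6$. So the separated fraction of their mass is at least $1/5$ with probability at least $1/2$. ∎

## B Proofs for Section 2

### B.1 Proof of Theorem 2.1

The shared seed makes the set of achievable risk vectors in $[0,1]^{\mathcal M}$ convex. By the minimax theorem, it suffices to fix a prior on $M^\star$ and bound the optimal Bayes risk. Write $\eta=\bar\eta$ and set

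$$m=4K,\quad B=\lceil3\log_2(17KT|\mathcal M|/\delta)\rceil,\quad W=2^B|\mathcal M|,\quad N=2+\lceil m\log_2T\rceil.$$

Let $w$ be the distribution on $[N]$ with $w_i\propto(1+1/m)^i$. Summing the geometric series gives

$$w_i=w_1+\frac1m\sum_{j<i}w_j,\qquad w_1\le\frac1T.\tag{1}$$

**The protocol.** Play proceeds in *steps*. Each agent's type is a bit string, initially empty, and each step appends one bit to one type. The current world consists of $M^\star$ and all types. Each step uses a fresh index $i\sim w$ from the shared seed.

Some steps will be called *ambiguous* or *misestimated*. The run is *regular* as long as no step has been misestimated and at most $B$ steps have been ambiguous. Before each step, define

$$\nu(\omega)=\Pr[\text{the world is }\omega\text{ and the run is regular}\mid\text{the indices drawn so far}].$$

Every agent can compute this sub-probability measure. We apply the definitions of $\nu_k$ and $\mathrm{info}$ to it without normalizing. We show below that its support has at most $W$ worlds. An agent whose type has mass zero acts arbitrarily.

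If $\mathrm{info}(\nu)\le\eta^2/2$, the agents stop and output an arbitrarily near-optimal decision rule for $\nu$. Otherwise they perform the following step.

1. *Choose an experiment.* There are an action rule $\alpha$ and an agent $k$ such that the laws $Q^\omega=M_k^\omega(\alpha(\omega))$ satisfy $\mathbb E_{\nu_k}D_{\mathsf H}^2(Q^\omega,Q^{\omega'})>\eta^2/(2K)$. Distances below $\eta/(2\sqrt K)$ contribute at most $\eta^2/(4K)$. The other distances fall into $O(\log(2KT))$ dyadic ranges. Hence some $\Delta\in(0,1]$ satisfies
$$q:=\nu_k\big(D_{\mathsf H}(Q^\omega,Q^{\omega'})\ge\Delta\big)\ \ge\ \frac{c\,\eta^2}{K\Delta^2\log(2KT)}.\tag{2}$$

2. *Choose a statistic.* Take $g$ from Lemma A.4. Let $\mathrm{med}(\tau)$ be a median of $g$ under $\nu(\cdot\mid\tau_k=\tau)$, and put $g_0(\omega)=g(\omega)-\mathrm{med}(\tau_k(\omega))$. Both marginals of $\nu_k$ equal $\nu$, so $\nu(|g_0|\ge\Delta/4)\ge q/10$. After a change of sign if needed,
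$$\nu(g_0\ge\Delta/4)\ge q/20.\tag{3}$$

3. *Collect data.* Let $\beta=\Delta/(16N)$. All agents follow $\alpha$ for $n=\lceil2\lambda^2\beta^{-2}\ln(6TW/\delta)\rceil$ rounds. Agent $k$ computes the maximum likelihood estimate $\hat\omega\in\mathrm{supp}(\nu)$ from its $n$ new signals.

4. *Record a bit.* Agent $k$ appends $1$ to its type if $g(\hat\omega)-\mathrm{med}(\tau_k)>3\beta i$, and appends $0$ otherwise.

If a step would exceed the budget of $T$ rounds, the protocol aborts. We will see that this never happens.

Consider a step that begins in a regular run, in world $\omega$. It is *misestimated* if $|g(\hat\omega)-g(\omega)|>\beta$. It is *ambiguous* if $|g_0(\omega)-3\beta i|\le\beta$. We call it *high* if $g_0(\omega)>3\beta i+\beta$.

A world $\omega'$ has likelihood at least that of $\omega$ with probability at most $\exp(-nD_{\mathsf H}^2(Q^\omega,Q^{\omega'})/2)$. This follows from Markov's inequality applied to the square root of the likelihood ratio. A union bound and Lemma A.4 then show that the step is misestimated with probability at most $\delta/(6T)$.

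**Counting worlds.** If a step is neither ambiguous nor misestimated, its bit is determined by $\omega$ and $i$. For a fixed model and fixed indices, a regular run therefore has at most $2^B$ possible bit sequences. So $|\mathrm{supp}(\nu)|\le W$ at every step.

**Counting ones.** If a step appends a $1$ and the run remains regular, then $g_0(\omega)>2\beta>0$. By the definition of the median, the new type has at most half the mass of the old one. No step increases the mass of a type. Thus a type containing $j$ ones has mass at most $2^{-j}$.

There are at most $T$ steps and at most $W$ types per agent at each step. For every agent and every fixed sequence of indices,

$$\Pr[\text{at some time the run is regular and the agent has at least }j\text{ ones}]\le TW2^{-j}.\tag{4}$$

**Bounding the number of rounds.** Fix the indices, which fixes the parameters of every step. Sum (4) over $j$ and over the agents, capping each term at one. The expected number of ones appended while the run stays regular is then at most $K(\log_2(TW)+2)=O(KB)$.

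Since $3\beta N+\beta<\Delta/4$, the worlds counted in (3) make the step high for every $i$. Each step therefore contributes at least $q/40$ to that expectation, and so $\sum_{\text{steps}}q=O(KB)$.

By (2), a step lasts

$$n=O\!\left(\frac{B^2N^2}{\Delta^2}\right)=O\!\left(q\cdot\frac{KB^2N^2\log(2KT)}{\eta^2}\right)$$

rounds. As $q\le1$, the completed steps together with one more step use $O(K^2B^3N^2\log(2KT)/\eta^2)$ rounds. This is at most $T$ when the constant in $\bar\eta$ is large enough. So the protocol never aborts.

**The run is usually regular.** We now average over the indices too. Among the steps begun while the run is regular, let $u$ count the ambiguous ones and $h$ the high ones.

A world makes the step ambiguous for at most one index $i$, and it then makes the step high for every smaller index. Conditionally on the past and on $M^\star$, (1) gives

$$\Pr[\text{ambiguous}]\le\frac1T+\frac1m\Pr[\text{high}].$$

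Hence $2^u(1-1/m)^h(1+1/T)^{-(\text{number of steps})}$ is a nonnegative supermartingale.

Let $J=\lceil\log_2(6KTW/\delta)\rceil$. Each of the following statements fails with probability at most $\delta/6$.

- No step is misestimated.
- No agent has $J$ ones while the run is regular. This uses (4).
- At all times, $u\le2h/m+\log_2(6e/\delta)$. This uses the maximal inequality for supermartingales and $1-1/m\ge2^{-2/m}$.

Suppose all three hold and $u$ reaches $B+1$. Every earlier high step appended a one during a regular run, so $h\le KJ$. Then

$$B+1\le\frac J2+\log_2\frac{6e}\delta\le\frac B2+\frac32\log_2\frac{17KT|\mathcal M|}\delta\le B,$$

a contradiction. So the run is irregular with probability at most $\delta/2$.

**Bounding the risk.** Let $r$ be the total mass of the final $\nu$. If $r\ge1/2$, then $\nu/r$ defines a structure with $\mathrm{info}\le\eta^2$. The risk given the indices is then at most $\mathsf{ddec}_\eta+(1-r)$. If $r<1/2$, it is at most $1\le2(1-r)$. Since $\mathbb E[1-r]\le\delta/2$, the Bayes risk is at most $\mathsf{ddec}_\eta+\delta$. ∎

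### B.2 Proof of Theorem 2.2

Fix $\mathsf S$ with $\mathrm{info}(\mathsf S)\le\eta^2$. Draw $\omega\sim\nu$ and let $M^\star=M^\omega$. It suffices to bound the Bayes risk of a deterministic protocol from below.

For an action rule $\alpha$, let $Q_k^{\alpha,\omega}=M_k^\omega(\alpha(\omega))$, and let $\bar Q_k^{\alpha,\tau}$ be its mean given $\tau_k(\omega)=\tau$. By convexity,

$$\sum_k\mathbb E_\nu\,D_{\mathsf H}^2\big(Q_k^{\alpha,\omega},\bar Q_k^{\alpha,\tau_k(\omega)}\big)\le\eta^2\qquad\text{for every }\alpha.\tag{5}$$

We build a random table of simulated signals $Y^t(k,\tau)$, with one row per round and one column per agent and type. Given the first $t-1$ rows, let $\alpha^t_k(\tau)$ be the action that the protocol gives agent $k$ after the signals $Y^{1:t-1}(k,\tau)$. In row $t$, the entry $(k,\tau)$ has law $\bar Q_k^{\alpha^t,\tau}$. The joint law of a row is specified in each part below.

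The table is independent of $\omega$. Applying the protocol's output maps to its columns gives a decision rule. So the expected loss of the simulated outputs is at least $\mathrm{risk}(\mathsf S)$.

**Part 1.** Draw the entries of each row independently, and let $P$ be the law of $(\omega,Y)$. Define $P'$ in the same way, except that each entry $(k,\tau_k(\omega))$ is drawn from $Q_k^{\alpha^t,\omega}$. Because signals are independent, these $K$ columns under $P'$ have the law of a real execution.

Given $\omega$ and the earlier rows, the squared Hellinger distance between the two laws of row $t$ is at most $\sum_kD_{\mathsf H}^2(Q_k^{\alpha^t,\omega},\bar Q_k^{\alpha^t,\tau_k(\omega)})$. Under $P$, the rule $\alpha^t$ is independent of $\omega$, so (5) applies. Lemma A.1 gives $D_{\mathsf H}^2(P,P')\le CT\log(2T)\eta^2$, and then

$$\mathrm{risk}(\mathsf S)\le3\cdot(\text{Bayes risk})+4CT\log(2T)\eta^2.$$

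**Part 2.** Draw the public parts of all entries in a row by correlated sampling (Lemma A.2). Then draw the private parts independently from their conditional laws.

Given $\omega$ and the earlier rows, we couple the $K$ entries at the true types with a sample from $M^\omega(\alpha^t(\omega))$. Generate its public part $z$ with the same correlated sampler. Given the sampler's outputs, couple each private part optimally with the corresponding entry, independently across agents. Conditional independence ensures that this sample has the right law.

Let $d_k=D_{\mathsf{TV}}(Q_k^{\alpha^t,\omega},\bar Q_k^{\alpha^t,\tau_k(\omega)})$. Agent $k$'s public part differs from $z$ with probability at most $2d_k$. By the triangle inequality, the two conditional laws of its private part given $z$ are at average total variation distance at most $2d_k$. So the coupling fails with probability at most $4\sum_kd_k$.

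By (5) and Cauchy–Schwarz, $\mathbb E\sum_kd_k\le\sqrt K\eta$. Until the first failure, the real agents play $\alpha^t(\omega)$. The real and simulated outputs therefore differ with probability at most $4\sqrt KT\eta$. ∎

### B.3 Proof of Proposition 2.4

Take the worlds to be the models, and give each agent a single type. Suppose that $M\mapsto M_k(\alpha(M))$ is nonconstant on some type of some agent $k$, for some action rule $\alpha$. Split that type according to the value of this map, and repeat. The process stops after at most $K|\mathcal M|$ splits.

The final types have $\mathrm{info}=0$ under every prior. Let $v$ be their largest risk over all priors. It is the value of a finite zero-sum game with rational payoffs. Theorem 2.2 with $\eta=0$ gives $\mathfrak M(T)\ge v$.

Conversely, the agents can play the splitting rules in order, each for a long time. They learn their final types with probability tending to one. They then use the seed to draw a decision rule from an optimal mixed strategy of the game. So $\mathfrak M(T)\to v$. ∎

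## C Proofs for Section 3

### C.1 Automata with a gap

The *value* of a probabilistic automaton is the supremum of its acceptance probabilities over all words. The next lemma uses a construction of Gimbert and Oualhadj (2010).

**Lemma C.1.** *It is undecidable whether an automaton has value $1$ or value at most $1/2$, given that one of the two holds. This is true for automata with four letters, a single initial state, and a number of states bounded by an absolute constant.*

*Proof.* Start with an automaton $\mathcal B$ as in Lemma A.3. Add a rejecting initial state so that the empty word is rejected. Then mix $\mathcal B$ with an accepting sink and a rejecting sink, with weights $\frac12,\frac{1-\kappa}2,\frac\kappa2$. The question becomes whether some word $w$ has acceptance probability $\mathcal B(w)>1/2$.

The new automaton uses its first letter to toss a fair coin, which it remembers, and to raise a flag. It then runs $\mathcal B$ and has two further letters.

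- On the letter `#`, it lowers the flag if the coin is heads and $\mathcal B$ rejects, or if the coin is tails and $\mathcal B$ accepts. It then restarts $\mathcal B$.
- On the letter `!`, it halts for good if the flag is up. Otherwise it raises the flag and restarts $\mathcal B$.

It accepts if the coin is heads and it has halted, or the coin is tails and it has not.

Suppose $\mathcal B(w)\le1/2$ for all $w$. Then in every segment ending in `!`, halting is no more likely under heads than under tails. So the value is at most $1/2$.

Suppose $\mathcal B(w)=r>1/2$. Form a segment from $j$ copies of $w$`#` followed by `!`, and repeat it $\lceil jr^{-j}\rceil$ times. Under heads the automaton halts with probability at least $1-e^{-j}$. Under tails it halts with probability at most $\lceil jr^{-j}\rceil(1-r)^j$, which tends to zero. So the value is $1$. ∎

### C.2 The instance

Fix a prime $p\ge101$ that exceeds the number of states in Lemma C.1. Pad the automaton so that its state set is $\mathbb F_p$, and let $q_0$ be its initial state. The set of *shares* is $X=\mathbb F_p^2$. Two shares encode the *secret*

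$$x\diamond y=x_0+y_0+x_1y_1.$$

Let $\mu_z$ be uniform on the pairs with $x\diamond y=z$, and let $\bar\mu_z$ be uniform on the remaining pairs. Both have uniform marginals.

Each agent plays a share or the symbol $*$. Agent 1 also plays a letter. Final decisions range over the same sets as actions. Agent 1 sees a share $x^t$, and agent 2 sees a share $y^t$. There are $p+1$ models.

- **The automaton model.** If either agent plays $*$, the signals have law $\mu_{q_0}$. If they play shares $a,b$, the automaton moves from state $a\diamond b$ to a random state $z$ using agent 1's letter, and the signals have law $\mu_z$. The loss is zero exactly when the outputs are shares that encode an accepting state.
- **The test model $\theta$, for each $\theta\in\mathbb F_p$.** Call a pair *valid* if it consists of shares that encode $\theta$. A round is *live* if the agents play $(*,*)$ or a valid pair. The signals have law $\mu_\theta$ in a live round and $\bar\mu_\theta$ otherwise. The loss is zero exactly when the outputs are valid.

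All other losses equal one. In every model, $x^t$ is uniform given the joint history before round $t$, and so is $y^t$. Hence *an event determined by one agent's signals has the same probability in all models.*

**Centralized learning.** Play $(*,*)$, and then play $*$ against a share. In the automaton model, both rounds return the secret $q_0$. In the test model $\theta$, the first returns $\theta$ and the second returns a different secret. This identifies the model, which proves item 2 of Theorem 3.1.

**Value 1.** The agents play $(*,*)$. They then keep playing their most recent signals while agent 1 spells a word $w$, and they output their last signals. The loss is zero in every test model. In the automaton model, the risk is the rejection probability of $w$. So $\mathfrak M(T)\to0$ if the value is $1$.

It remains to show that $\mathfrak M(T)\ge c$ if the value is at most $1/2$. In Sections C.3 and C.4 we fix a deterministic protocol.

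### C.3 Valid pairs come from a single round

**The spectrum of the sharing scheme.** Let $P$ be the orthogonal projection of $\mathbb R^X$ onto the vectors $v$ with $\sum_{x_0}v(x_0,x_1)=0$ for every $x_1$. Let $N_\theta(x,y)=\mathbb 1\{x\diamond y=\theta\}$, a symmetric matrix with $p$ ones in each row.

Two distinct rows $x,x'$ share exactly one $1$ if $x_1\ne x_1'$, and none otherwise. Hence $N_\theta^2=pP+\mathbf 1\mathbf 1^\top$. We may therefore write

$$N_\theta=\tfrac1p\mathbf 1\mathbf 1^\top+\sqrt p\,U_\theta,\qquad\text{with}\quad U_\theta=U_\theta^\top,\quad U_\theta^2=P,\quad\sum_\theta U_\theta=0.\tag{6}$$

Put $\rho=p^{-1/2}$. Let $\Phi,\Psi$ be mean-zero functions from $X$ to a Euclidean space, with inner products averaged over uniform $x$. By (6),

$$\mathbb E_{\mu_\theta}\langle\Phi(x),\Psi(y)\rangle=\rho\langle\Phi,U_\theta\Psi\rangle.$$

The uniform law on $X^2$ is $\frac1p\mu_\theta+(1-\frac1p)\bar\mu_\theta$. So the expectation under $\bar\mu_\theta$ is $-1/(p-1)$ times this.

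**Correlation between the agents.** Let $F=F(x^{1:t})$ and $G=G(y^{1:t})$ be vector-valued. Define the function

$$\Phi_s(u)=\mathbb E[F\mid x^{1:s-1},x^s=u]-\mathbb E[F\mid x^{1:s-1}],$$

which depends on $x^{1:s-1}$. Define $\Psi_s$ from $G$ in the same way. Both $\Phi_s(x^s)$ and $\Psi_s(y^s)$ are martingale differences with respect to the joint history. Thus, in the test model $\theta$,

$$\mathbb E_\theta\langle F,G\rangle=\langle\mathbb EF,\mathbb EG\rangle+\rho\sum_s\mathbb E_\theta\big[\sigma_s\langle\Phi_s,U_\theta\Psi_s\rangle\big],\tag{7}$$

where $\sigma_s=1$ if round $s$ is live and $\sigma_s=-1/(p-1)$ otherwise. Cauchy–Schwarz gives

$$|\mathrm{Cov}_\theta(F,G)|\le\rho\sqrt{\mathrm{Var}F\cdot\mathrm{Var}\,G},\qquad\text{and hence}\qquad\mathbb E_\theta\|F-G\|^2\ge(1-\rho^2)\mathrm{Var}F.\tag{8}$$

A *symmetry* is a pair of maps $\varphi,\psi:X\to X$ with $\varphi(x)\diamond\psi(y)=x\diamond y$ for all $x,y$. Both maps are bijections, because the function $y\mapsto x\diamond y$ determines $x$.

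**Lemma C.2.** *There is $\zeta>0$, depending only on $p$, with the following property. Suppose the shares $f=f(x^{1:t})$ and $g=g(y^{1:t})$ are valid with probability at least $1-\zeta$ in every test model. Then there are a round $s\le t$ and a symmetry $(\varphi,\psi)$ such that*

$$\Pr[f\ne\varphi(x^s)]\le\tfrac1{10},\qquad\Pr[g\ne\psi(y^s)]\le\tfrac1{10}.$$

*Proof.* We write $o(1)$ for quantities that tend to zero with $\zeta$, uniformly in $t$, $f$, $g$ and the protocol.

*Step 1: An identity for the failure probability.* Let $F=Pe_f$ and $G=Pe_g$, where $e_x$ denotes a standard basis vector. Then $\|F\|^2=\|G\|^2=1-1/p$, and (6) gives

$$\mathbb 1\{f\diamond g=\theta\}=\tfrac1p+\sqrt p\,\langle F,U_\theta G\rangle.$$

Let $\Psi_s^\theta$ be obtained from $\Psi_s$ by applying $U_\theta$ to both its argument and its value. Note that $\|\Psi_s^\theta\|\le\|\Psi_s\|$.

Apply (7) to $F$ and $U_\theta G$, and average over $\theta$. The term involving the means vanishes because $\sum_\theta U_\theta=0$. We also have $1-1/p=\|\mathbb EF\|^2+\sum_s\mathbb E\|\Phi_s\|^2$, and likewise for $G$. So the average failure probability equals

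$$\frac{\|\mathbb EF\|^2+\|\mathbb EG\|^2}2+\frac1p\sum_\theta\sum_s\mathbb E_\theta\left[\frac{\|\Phi_s\|^2+\|\Psi_s\|^2}2-\sigma_s\langle\Phi_s,\Psi_s^\theta\rangle\right].$$

In a live round, the bracket is at least $\frac12\|\Phi_s-\Psi_s^\theta\|^2$. In any other round, it is at least $\frac14(\|\Phi_s\|^2+\|\Psi_s\|^2)\ge\frac18\|\Phi_s-\Psi_s^\theta\|^2$. Hence $\|\mathbb EF\|=o(1)$ and, for every $\theta$,

$$\sum_s\mathbb E_\theta\|\Phi_s-\Psi_s^\theta\|^2=o(1),\qquad\sum_s\mathbb E_\theta\big[\mathbb 1\{s\text{ is not live}\}\|\Phi_s\|^2\big]=o(1).\tag{9}$$

Now $\Phi_s$ depends only on agent 1's signals, and $\Psi_s^\theta$ only on agent 2's. So (8) gives $\sum_s\mathrm{Var}\,\Phi_s=o(1)$. With $\bar\Phi_s=\mathbb E\Phi_s$, orthogonality of martingale differences yields

$$\mathbb E\Big\|F-\sum_s\bar\Phi_s(x^s)\Big\|^2=\|\mathbb EF\|^2+\sum_s\mathrm{Var}\,\Phi_s=o(1).\tag{10}$$

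*Step 2: Only one round matters.* Let $\chi(z)=e^{2\pi iz/p}$. For $j\ne0$ and any $l$ in $\mathbb F_p$, the function $x\mapsto\chi(jx_0+lx_1)$ lies in the complexified range of $P$. So $h=\chi(jf_0+lf_1)$ is a fixed linear function of $F$. By (10), $h$ is within $o(1)$ in $L^2$ of a sum $\sum_s\ell_s(x^s)$ of mean-zero terms. We call such a function *nearly additive*. The weights $w_s=\|\ell_s\|^2$ sum to $1+o(1)$.

Let $I$ be a set of rounds, and put $u=\mathbb E[h\mid x^I]$ and $v=\mathbb E[h\mid x^{I^c}]$. These are independent, are bounded by one, and have mean $o(1)$. Also $h=u+v+o(1)$ in $L^2$. Expanding the square, with bars now denoting complex conjugates,

$$\mathbb E[h^2\bar u\bar v]=2\|u\|^2\|v\|^2+o(1)=2\,w(I)\,w(I^c)+o(1).$$

The function $h^2=\chi(2jf_0+2lf_1)$ is also nearly additive, so the left side is $o(1)$. Thus $w(I)w(I^c)=o(1)$ for every $I$.

Let $s$ be the first round at which the cumulative weight reaches $1/2$. Taking $I=[s]$ and $I=[s-1]$ gives $w_s=1-o(1)$. So $h$ is within $o(1)$ of a function of $x^s$.

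Apply this to $h=\chi(f_0)$ and $h'=\chi(f_0+f_1)$, obtaining rounds $s$ and $s'$. Suppose $s\ne s'$, and put $u=\mathbb E[h\mid x^s]$ and $v=\mathbb E[h'\mid x^{s'}]$. Then $\mathbb E[hh'\bar u\bar v]=1-o(1)$. But $hh'=\chi(2f_0+f_1)$ is nearly additive, which makes this expectation $o(1)$. Hence $s=s'$.

The pair $(h,h')$ takes finitely many values and determines $f$. So $f=\varphi(x^s)$ with probability $1-o(1)$, for some map $\varphi$. By the same argument, $g=\psi(y^r)$ with probability $1-o(1)$, for some round $r$ and map $\psi$.

If $r\ne s$, then $x^s$ and $y^r$ are independent and uniform in every model. The success probability averaged over $\theta$ would then be $1/p+o(1)$. So $r=s$.

*Step 3: The maps form a symmetry.* Since $F$ is within $o(1)$ of a function of $x^s$, (10) gives $\|\bar\Phi_s\|^2=1-1/p-o(1)$. Combine this with $\mathrm{Var}\,\Phi_s=o(1)$ and the second part of (9). It follows that round $s$ is live with probability $1-o(1)$ in every test model.

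Thus each pair $(x,y)$ with $x\diamond y=\theta$ occurs as $(x^s,y^s)$ with probability at least $(1-o(1))p^{-3}$ in the test model $\theta$. In that model, $\varphi(x^s)\diamond\psi(y^s)\ne\theta$ with probability $o(1)$. For small $\zeta$, this forces $\varphi(x)\diamond\psi(y)=\theta$ for every such pair. ∎

### C.4 Errors do not accumulate along a chain

Let $a^t,b^t\in X\cup\{*\}$ be the agents' plays in round $t$, ignoring the letter. Let $a^{T+1},b^{T+1}$ be their outputs. A *chain* consists of fixed times $T+1=t_0>t_1>\dots>t_n\ge1$ and symmetries $(\varphi_i,\psi_i)$ for $i\in[n]$. Define the events

$$E_1=\{a^{t_{i-1}}\ne\varphi_i(x^{t_i})\text{ for some }i\},\qquad E_2=\{b^{t_{i-1}}\ne\psi_i(y^{t_i})\text{ for some }i\}.$$

The *defect* of the chain is $d=\max\{\Pr[E_1],\Pr[E_2]\}$. It does not depend on the model.

**Lemma C.3.** *Suppose the protocol has risk at most $\varepsilon$ in a test model $\theta$. Then every chain with $d\le1/4$ has $d\le2\varepsilon$.*

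*Proof.* Assume $d=\Pr[E_1]$; the other case is symmetric. On $E_1$, let $i$ be the smallest index at which agent 1 deviates, which is its last deviation in time. Let $R\subseteq E_1$ be the event that the pair $(a^{t_{i-1}},\psi_i(y^{t_i}))$ is valid.

We claim that $\Pr_\theta[R]\le d/(p-1)$. Fix a value of $i$. Condition on the joint history before round $t_i$ and on all of agent 1's signals. This determines $a^{t_{i-1}}$ and whether $i$ is the smallest deviating index.

Agent 1's signals after round $t_i$ are independent of the history through that round. So $y^{t_i}$ is still uniform on the line $\{y:x^{t_i}\diamond y=\theta\}$, or uniform on its complement.

If $a^{t_{i-1}}=*$, the pair is not valid. Otherwise $a^{t_{i-1}}=\varphi_i(x')$ for some $x'\ne x^{t_i}$, and the pair is valid exactly when $x'\diamond y^{t_i}=\theta$. This holds for at most one of the $p$ points on the line, and for at most $p$ of the $p^2-p$ points off it. Summing over $i$ proves the claim.

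On $E_1\setminus(R\cup E_2)$, the pair played at time $t_{i-1}$ is neither valid nor $(*,*)$. If $i=1$, the output is wrong. Otherwise round $t_{i-1}$ is not live, so its signals are invalid. Both agents follow the rest of the chain, so every later pair on it is invalid, including the output.

By (8), $\Pr_\theta[E_1\cap E_2]\le d^2+\rho d$. Therefore

$$\varepsilon\ge d\Big(1-\frac1{p-1}-\rho-d\Big)\ge\frac d2.\qquad∎$$

### C.5 Putting everything together: Proof of Theorem 3.1

Let $\varepsilon=\min\{\zeta/16,\,1/200\}$ and $c=\varepsilon/(p+1)$. Suppose that the automaton has value at most $1/2$, and that some protocol has risk at most $c$ in every model. Fix a seed for which the sum of the $p+1$ risks is at most $\varepsilon$. This gives a deterministic protocol with risk at most $\varepsilon$ in every model.

**Building the chain.** Start from the chain with $n=0$, whose defect is zero. Suppose we have a chain with $d\le2\varepsilon$ that ends at time $t_n$.

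In any test model, with probability at least $1-5\varepsilon$, neither agent deviates and the output is valid. On that event, tracing the chain backward shows that $(a^{t_n},b^{t_n})$ is valid or equals $(*,*)$.

Let $\gamma=\Pr[a^{t_n}=*]$. Exactly one agent plays $*$ at time $t_n$ with probability at most $5\varepsilon$. Applying (8) to the two indicators gives $(1-\rho^2)\gamma(1-\gamma)\le5\varepsilon$. So there are two cases.

- *Case $\gamma\ge1-11\varepsilon$.* We stop. In this case $\Pr[b^{t_n}\ne*]\le16\varepsilon$.
- *Case $\gamma\le11\varepsilon$.* Then $\Pr[b^{t_n}=*]\le16\varepsilon$, and the pair is valid with probability at least $1-16\varepsilon$ in every test model. Replace $*$ by an arbitrary share and apply Lemma C.2. This gives a time $t_{n+1}<t_n$ and a symmetry that extend the chain. The new defect is at most $2\varepsilon+16\varepsilon+\frac1{10}\le\frac14$. By Lemma C.3, it is in fact at most $2\varepsilon$.

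The times strictly decrease, so the first case eventually occurs.

**Passing to the automaton model.** Consider the four events $E_1$, $E_2$, $\{a^{t_n}\ne*\}$ and $\{b^{t_n}\ne*\}$. Each is determined by one agent's signals. So their probabilities sum to at most $31\varepsilon$ in the automaton model as well.

Realize that model by drawing, for each round and each letter, an independent random transition map on the states. Draw $x^t$ uniformly, and then draw $y^t$ uniformly subject to the required secret. The transition maps are then independent of agent 1's signals, and hence of its letters.

Start at $q_0$ and apply the maps selected by agent 1's letters in rounds $t_{n-1},\dots,t_1$. Given the letters, this is a run of the automaton on a fixed word. So the resulting state is accepting with probability at most $1/2$.

Outside the four events, this state is exactly the secret encoded by the outputs. Thus $1-\varepsilon\le\frac12+31\varepsilon$, which contradicts $\varepsilon\le1/200$.

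We conclude that $\mathfrak M(T)\ge c$ for all $T$ when the value is at most $1/2$. Section C.2 showed that $\mathfrak M(T)\to0$ when the value is $1$. The instance is computable from the automaton, and the sizes of its sets depend only on the absolute constant $p$. The theorem now follows from Lemma C.1. ∎
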